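# MINIMUM f-DIVERGENCE ESTIMATORS AND THE CUMULANTS THEY IMPLY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum $f$-divergence estimators of Vos (1992) share their first order properties. Each implies a sequence of cumulants. For independent cells with exponential moments, the number of these cumulants that the data match determines how closely the estimator follows the large deviation likelihood, and how far into the tail the chi-square approximation holds for one cell. We bound this number over all distributions of nonnegative data. For the transformation $y^\lambda$ and variance $\sigma^2\mu^d$, all the cumulants can be matched if and only if $\lambda\le1\le d$. Otherwise the largest number that can be matched is of exact order $1+\nu$, where $\nu=\mu^{2-d}/\sigma^2$. For $d=1$ and $\lambda>1$ it is asymptotic, as $\nu\to\infty$, to

$$\frac{\nu}{2\lambda}\left\{\frac{\sqrt\pi\,\Gamma(\lambda)}{\Gamma(\lambda-1/2)}\right\}^{1/(\lambda-1)}.$$

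For $1<\lambda<2$ this remains true when negative data are allowed.

*Key words and phrases:* Quasi-likelihood, $f$-divergence, power divergence, cumulants, moment problem, Tweedie models, large deviations.

## 1. Introduction

A quasi-likelihood model specifies a mean and a variance function (Wedderburn (1974), McCullagh (1983)). Vos (1992) showed that such a model supports a family of estimators, indexed by a transformation $f$, with the same first order properties as the maximum quasi-likelihood (mql) estimator. He observed that the best $f$ depends on the higher moments of the data, and interpreted the choice of $f$ as an indirect specification of those moments. Vos (1991) studies the second and third order theory.

We ask how far these results can be improved under the most favorable distribution for the data. The cumulants specified by $f$ need not belong to any distribution. When they do not, there is an order beyond which the estimator departs from the likelihood, whatever the distribution may be.

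Existence is understood in two one-parameter cases. Power variance functions belong to exponential families unless the power is in $(0,1)$ (Tweedie (1984), Bar-Lev and Enis (1986), Jørgensen (1987)). Correspondingly, power divergences with index outside $(1,2)$ are large deviation rate functions (Broniatowski (2020), Broniatowski and Stummer (2022)). For nonnegative data we settle existence in Vos's whole two-parameter family. Where there is no distribution, we find up to constant factors how many cumulants can still be matched. In the two classical cases we obtain the sharp asymptotic constant.

In Section 2 we define the implied cumulants and give their statistical meaning. Section 3 contains the sharp bound for power divergences. General $f$-divergences and the two-parameter family are treated in Section 4. Section 5 relates the results to Tweedie models. Two analytic lemmas are proved in the Appendix.

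## 2. Cumulants and divergence

The cells are independent. The observation $Y$ in a cell is the average of $N$ independent copies of a variable $X$ with mean $\mu$ and variance $\sigma^2V(\mu)$. We take $V>0$ and $f$ to be real analytic on an open interval $\mathcal M\subset(0,\infty)$, with $f'\ne0$. The $f$-divergence of a cell is

$$\bar D_f(y,\mu)=\int_\mu^y\frac{f(y)-f(z)}{f'(z)V(z)}\,dz, \tag{2.1}$$

and is set equal to $\infty$ for $y\notin\mathcal M$. The estimate $\hat\beta_f$ minimizes $\sum_i\bar D_f(y^i,\mu^i(\beta))$.

DEFINITION 2.1. Fix $\mu$, and let $K_f(\theta)$ be the Legendre transform of $y\mapsto\bar D_f(y,\mu)$, taken near $y=\mu$ and $\theta=0$. The *implied cumulants* are $\sigma^{2(j-1)}K_f^{(j)}(0)$, $j\ge1$.

The first two are $\mu$ and $\sigma^2V(\mu)$ for every $f$.

DEFINITION 2.2. The *order* of a distribution is the largest $k\le\infty$ such that its first $k$ cumulants exist and equal the implied cumulants. The supremum of the order over distributions on $[0,\infty)$ is $k^*$. The supremum over distributions on $\mathbb R$ is $k^*_{\mathbb R}$.

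The order governs the accuracy of statement (4) in Vos's Proposition 4.1. If one cell mean is free and the others are known, his statistic is $T_N=2N\bar D_f(Y,\mu)/\sigma^2$.

PROPOSITION 2.1. *Suppose $X$ has order $k\ge2$ and a moment generating function that is finite near zero. Let $t_N\to\infty$ and $t_N=o(N)$. Then*

$$\Pr(T_N>t_N)/\Pr(\chi_1^2>t_N)\to1 \tag{2.2}$$

*if and only if $k=\infty$ or $t_N=o(N^{(k-1)/(k+1)})$.*

PROOF. Let $\Lambda^*$ be the Legendre transform of the cumulant generating function of $X$, and put $\Delta(y)=\Lambda^*(y)-\bar D_f(y,\mu)/\sigma^2$. The Taylor coefficients of a function through degree $j$ determine those of its Legendre transform through degree $j$, and conversely. Hence $\Delta$ vanishes near $\mu$ if $k=\infty$, and otherwise has a zero of multiplicity exactly $k+1$.

The divergence is monotone on each side of $\mu$. Thus $T_N>t_N$ means $Y\notin[y_-,y_+]$, where $y_\pm-\mu\sim\pm\{t_N\operatorname{Var}(X)/N\}^{1/2}$. By Cramér's theorem (Petrov (1975), Chapter VIII), the two tail probabilities are asymptotic to $(2\pi t_N)^{-1/2}e^{-N\Lambda^*(y_\pm)}$. The ratio in (2.2) is therefore asymptotic to

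$$\tfrac12\{e^{-N\Delta(y_+)}+e^{-N\Delta(y_-)}\}.$$

For finite $k$ we have $N\Delta(y_\pm)\sim a(\pm1)^{k+1}u_N$, with $a\ne0$ and $u_N=t_N^{(k+1)/2}N^{-(k-1)/2}$. For either parity of $k$, the ratio tends to one exactly when $u_N\to0$. ∎

Next let $P_\mu$, $\mu\in\mathcal M$, be distributions with the assumed means and variances. We call the family *smooth* if its cumulant generating function is finite and smooth in $(\theta,\mu)$ near $\theta=0$. The large deviation form of the log likelihood is $-N\sum_i\Lambda^*_{\mu^i(\beta)}(y^i)$. Let $\tilde\beta$ be its maximizer. Both estimates are taken locally, near the true $\beta$.

PROPOSITION 2.2. *Let $k\ge2$ be an integer. All members of a smooth family have order at least $k$ if and only if*

$$\tilde\beta(y)-\hat\beta_f(y)=O(|y-\mu(\beta)|^k)\quad\text{as }y\to\mu(\beta) \tag{2.3}$$

*for every smooth model of full rank and every $\beta$.*

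PROOF. If all orders are at least $j-1\ge2$, then $\sigma^2\Lambda_\mu^*(y)-\bar D_f(y,\mu)=a(y,\mu)(y-\mu)^j$ with $a$ smooth. At $y=\mu(\beta)$ the sums of $\sigma^2\Lambda^*$ and of $\bar D_f$ have the same Hessian $W=(\partial\mu/\partial\beta)'V^{-1}(\partial\mu/\partial\beta)$. The implicit function theorem gives

$$\tilde\beta-\hat\beta_f=jW^{-1}\sum_i\frac{\partial\mu^i}{\partial\beta}\,a(\mu^i,\mu^i)\{y^i-\mu^i(\hat\beta_f)\}^{j-1}+O(|y-\mu(\beta)|^j).$$

Taking $j=k+1$ proves (2.3).

Conversely, suppose the smallest order is $j-1<k$, and choose $\mu_0$ with $a(\mu_0,\mu_0)\ne0$. Take three cells with a common mean and $y=(\mu_0+2t,\mu_0-t,\mu_0-t)$. The fitted mean is $\mu_0+O(t^2)$. The leading term above is then a nonzero multiple of $\{2^{j-1}+2(-1)^{j-1}\}t^{j-1}$, so (2.3) fails. ∎

To bound $k^*$ we use the linear functional $L$ that sends $x^j$ to the $j$-th moment computed from the implied cumulants. The following criterion is standard (Karlin and Studden (1966)).

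LEMMA 2.1. *Let $\mathcal S$ be a nondegenerate closed interval, possibly unbounded. Consider the nonzero polynomials $R$ of degree at most $k$ that are nonnegative on $\mathcal S$. If $L(R)>0$ for all of them, some finitely supported distribution on $\mathcal S$ has order at least $k$. If $L(R)<0$ for one of them, no distribution on $\mathcal S$ does.*

Indeed, strict positivity places the moment vector in the interior of the convex cone generated by $(1,x,\dots,x^k)$, $x\in\mathcal S$. We also note that averaging $r$ independent copies preserves the order when $\sigma^2$ is replaced by $\sigma^2/r$. Hence

$$k^*(\sigma^2)\le k^*(\sigma^2/r),\qquad r=1,2,\dots. \tag{2.4}$$

Now take $V(\mu)=\mu^d$ and $f(y)=y^\lambda$, with $f=\log$ for $\lambda=0$. Then (2.1) is Vos's divergence $\bar D_{\lambda,d}$. Put $p=d-1$, $q=1-\lambda$ and $\nu=\mu^{2-d}/\sigma^2$. Differentiation gives

$$\frac{\bar D_{\lambda,d}(y,\mu)}{\sigma^2}=\nu I(y/\mu),\qquad I(1)=0,\qquad I'(x)=\frac{x^{-p}-x^{-q}}{q-p}, \tag{2.5}$$

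with $I'(x)=x^{-p}\log x$ when $p=q$. For this family we divide $X$ by $\mu$ and write $K$ for the local Legendre transform of $I$. Then $L(e^{\nu\theta x})=e^{\nu K(\theta)}$ as power series in $\theta$. In particular, $k^*$ and $k^*_{\mathbb R}$ depend only on $\nu$ and the unordered pair $\{p,q\}$.

## 3. Minimum power divergence estimates

We first consider variance proportional to the mean. For $\lambda>1$ define

$$b=\left\{\frac{\sqrt\pi\,\Gamma(\lambda)}{\Gamma(\lambda-1/2)}\right\}^{1/(\lambda-1)},\qquad c_\lambda=\frac b{2\lambda}.$$

THEOREM 3.1. *Let $d=1$ and $\lambda>1$. Then $k^*/\nu\to c_\lambda$ as $\nu\to\infty$. If $\lambda<2$, then also $k^*_{\mathbb R}/\nu\to c_\lambda$.*

Interchanging $p$ and $q$ gives the result for the mql estimator.

COROLLARY 3.1. *Let $\lambda=1$ and $d<1$. Then $k^*/\nu\to c_{2-d}$ as $\nu\to\infty$. If $d>0$, then also $k^*_{\mathbb R}/\nu\to c_{2-d}$.*

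The proof represents $L$ by a weight that is positive on $[0,\infty)$ and has a small remainder to the left of zero. The degree at which a polynomial can first detect that remainder is about $c_\lambda\nu$.

Put $\alpha=\lambda-1$ and $\gamma=\lambda/\alpha$, so that $1/\lambda+1/\gamma=1$. Then

$$I(x)=\frac{x^\lambda}{\lambda\alpha}+J(x),\qquad J(x)=\frac1\lambda-\frac x\alpha,\qquad K(\theta)=\frac{(1+\alpha\theta)^\gamma-1}{\lambda}.$$

Let $\omega=e^{i\pi/\gamma}$ and $\psi=\max(0,\pi/2-\pi/\gamma)$. Notice that $\lambda\psi<\pi/2$. For $a\ge0$, let $\Gamma_a$ be the ray $\{-a-re^{i\psi}:r\ge0\}$, oriented toward $-a$. Define the entire function

$$\Phi_+(z)=\frac{\omega}{2\pi i}\int_0^\infty\exp(-r^\gamma/\gamma-\omega zr)\,dr,$$

and put $\Phi=2\operatorname{Re}\Phi_+$ on the real line. With $\tau=\nu/\alpha$, let $F_+(x)=\tau^{1/\lambda}\Phi_+(\tau^{1/\lambda}x)$, and define $F$ from $\Phi$ in the same way. Below, $C,c_1,c_2,\dots$ denote positive constants independent of $\nu$.

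LEMMA 3.1. (1) *For every real polynomial $R$ and every $a\ge0$,*

$$L(R)=\int_{-a}^\infty RFe^{-\nu J}dx+2\operatorname{Re}\int_{\Gamma_a}RF_+e^{-\nu J}dx. \tag{3.1}$$

(2) *For $z,r\ge0$, $|\Phi_+(-z-re^{i\psi})|\le C(1+z)^Ce^{z^\lambda/\lambda}$.*

(3) *$\Phi>0$ on $[0,\infty)$, and $\Phi(z)\sim Cz^{\lambda/2-1}e^{-z^\lambda/\lambda}$ as $z\to\infty$.*

(4) *If $\lambda<2$, then $\Phi$ is negative somewhere on $(-\infty,0)$.*

LEMMA 3.2. *There is a bounded $\rho\ge0$ on $[0,b]$, with integral $c_\lambda$, such that*

$$U(x)=\frac1\lambda+\int_0^b\log|1-x/y|\,\rho(y)\,dy$$

*is Lipschitz on $\mathbb C$. With $h(z)=J(-\operatorname{Re}z)-U(-z)$, the following hold.*

(1) *$U=I$ on $[0,b]$, $U\le I$ on $[b,\infty)$, and $I(x)-U(x)\ge c_1x$ for $x\ge b+1$.*

(2) *$h(z)=o(z)$ as $z\downarrow0$. For some $a_0\in(0,1)$, $h(z)>z^\lambda/(\lambda\alpha)$ on $(0,a_0]$.*

(3) *For $z>0$, $h(z+re^{i\psi})$ increases in $r\ge0$, and its derivative has a positive limit as $r\to\infty$.*

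Both lemmas are proved in the Appendix. The density $\rho$ is an equilibrium measure for the external field $I$, and $c_\lambda$ is the mass at which its support reaches zero. The use of such measures to estimate weighted polynomials is due to Mhaskar, Rakhmanov and Saff; see Saff and Totik (1997).

PROOF OF THEOREM 3.1. *Lower bound.* Fix $0<\varepsilon<c_\lambda$. Let $g$ be the Green function of $\mathbb C\setminus[0,b]$ with pole at infinity. Up to an additive constant, $g(x)$ is the arcsine average of $\log|x-y|$. Hence $g(x-\delta)\ge g(-\delta)$ when $\operatorname{Re}x\le0$ and $\delta>0$. Also $g(-\delta)\sim2\sqrt{\delta/b}$ as $\delta\downarrow0$.

Let $A$ be a Lipschitz constant for $I$ on $[0,b+1]$. We can fix $\delta\in(0,a_0)$ such that

$$\kappa=\varepsilon g(-\delta)-(A+1/\alpha)\delta>0.$$

Let $R\ne0$ be nonnegative on $[0,\infty)$ and have degree at most $(c_\lambda-\varepsilon)\nu$. Scale it so that the maximum of $Re^{-\nu I}$ on $[\delta,b+\delta]$ is one. The function

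$$\nu^{-1}\log|R(x+\delta)|-U(x)+\varepsilon g(x)$$

is subharmonic off $[0,b]$, bounded above at infinity, and at most $A\delta$ on $[0,b]$. By the maximum principle it is at most $A\delta$ everywhere. For $x=-re^{i\psi}$, evaluation at $x-\delta$ gives

$$|R(x)e^{-\nu J(x)}|\le\exp\{-\kappa\nu-\nu h(\delta+re^{i\psi})\}.$$

Take $a=0$ in (3.1). By Lemma 3.1(2) and Lemma 3.2(2), (3), the integral over $\Gamma_0$ is $O(\nu e^{-\kappa\nu})$.

The real integrand is nonnegative. On $[\delta,b+\delta]$ we have $Fe^{-\nu J}\ge e^{-\nu I}$ for large $\nu$, by Lemma 3.1(3). Take a subinterval of length $1/\nu$ containing the point where $Re^{-\nu I}=1$. On it $e^{-\nu I}$ varies by a bounded factor, and Markov's polynomial inequality gives $\max R\le C\nu^3\int R$. The real integral is therefore at least $c_2\nu^{-3}$.

Thus $L(R)>0$ for all such $R$ once $\nu$ is large. Lemma 2.1 gives $\liminf k^*/\nu\ge c_\lambda-\varepsilon$.

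*Upper bound.* We construct a nonnegative polynomial on which $L$ is negative. Let $Q$ have its zeros at points $y_j$ satisfying $(\nu/2)\int_0^{y_j}\rho=j$, for $1\le j\le\lfloor c_\lambda\nu/2\rfloor$. Let $G(y)$ be the fractional part of $(\nu/2)\int_0^y\rho$. For a suitable leading coefficient of $Q$,

$$\nu U(x)-2\log|Q(x)|=2\int_0^b\log|x-y|\,dG(y).$$

Since $0\le G<1$, integration by parts bounds the right side in absolute value by $C\log\{\nu(2+|x|)\}$ when $x$ is at distance at least $1/\nu$ from $[0,b]$. Moving $x$ vertically away from the real axis by $1/\nu$ increases $|Q|$ and changes $\nu U$ by $O(1)$. Therefore

$$|Q(x)|^2\le\{\nu(2+|x|)\}^Ce^{\nu U(x)}\qquad(x\in\mathbb C). \tag{3.2}$$

Choose a nondegenerate compact interval $\mathcal J\subset(-\infty,0)$ and a factor $\ell$ as follows.

- To bound $k^*$, take $\Phi>0$ on $\mathcal J$, which is possible since $\Phi(0)>0$, and put $\ell(x)=x$.
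- To bound $k^*_{\mathbb R}$ when $\lambda<2$, take $\Phi<0$ on $\mathcal J$ and put $\ell=1$.

In both cases $\ell F<0$ on $\mathcal J_\nu=\tau^{-1/\lambda}\mathcal J$. Write $\mathcal J_\nu=[x_0-\eta,x_0+\eta]$. This interval is at distance of order $\nu^{-1/\lambda}$ from zero, so the two-sided estimate for $Q$ applies there. By Lemma 3.2(2),

$$Q(x)^2e^{-\nu J(x)}\ge\nu^{-C}e^{-\nu h(-x)}=\exp\{-o(\nu^{1-1/\lambda})\}\qquad(x\in\mathcal J_\nu). \tag{3.3}$$

Let $\mathcal T$ be the Chebyshev polynomial of degree $\lfloor\varepsilon\nu\rfloor$, and put

$$B(x)=\mathcal T\left(1+\frac{\eta^2-(x-x_0)^2}{(b+2)^2}\right),\qquad R=\ell Q^2B^2.$$

Then $|B|\le1$ on $[-1,b+1]\setminus\mathcal J_\nu$, while $B\ge\frac12\exp(c_3\varepsilon\nu^{1-1/\lambda})$ on the middle half of $\mathcal J_\nu$. On all of $\mathbb C$ we have $|B(x)|\le\exp\{C\varepsilon\nu(1+|x|)\}$, with $C$ independent of $\varepsilon$.

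Apply (3.1) with $a=a_0$, and divide the contour into three parts.

On $\mathcal J_\nu$ the integrand is negative. By (3.3), its integral is at most $-\exp(c_3\varepsilon\nu^{1-1/\lambda})$ for large $\nu$.

On the rest of $[-a_0,b+1]$ the integrand is $O(\nu^C)$. For $x\ge0$ this follows from (3.2), Lemma 3.1(3) and $U\le I$. For $x<0$ it follows from (3.2), Lemma 3.1(2) and $h(|x|)\ge|x|^\lambda/(\lambda\alpha)$.

On $[b+1,\infty)$ we have $I(x)-U(x)\ge c_4(1+|x|)$. On $\Gamma_{a_0}$ we have $h(-x)-a_0^\lambda/(\lambda\alpha)\ge c_4(1+|x|)$. Both bounds come from Lemma 3.2, and $c_4$ does not depend on $\varepsilon$. On these two pieces the integrand has modulus at most

$$\{\nu(2+|x|)\}^C\exp\{(C\varepsilon-c_4)\nu(1+|x|)\}.$$

For small $\varepsilon$ their contribution tends to zero.

Hence $L(R)<0$ for large $\nu$. The degree of $R$ is at most $(c_\lambda+4\varepsilon)\nu+1$. It is nonnegative on $[0,\infty)$, and on $\mathbb R$ when $\ell=1$. Lemma 2.1 gives the upper bounds. Since $k^*\le k^*_{\mathbb R}$ and $\varepsilon$ is arbitrary, the theorem follows. ∎

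Pearson's $\chi^2$ has $\lambda=2$ and $c_2=1/2$. The statistic recommended by Cressie and Read (1984), with index $2/3$ in their notation, has $\lambda=5/3$ and $c_{5/3}\approx0.68$. As $\lambda\downarrow1$ we have $c_\lambda\to2$, although at $\lambda=1$ a scaled Poisson distribution has infinite order.

*Ship Damage Example.* For small $\nu$ the obstruction can occur at the third cumulant. By (2.5), $K'''(0)=1+d-\lambda$, so the first three implied moments of $X/\mu$ are

$$1,\qquad 1+1/\nu,\qquad 1+3/\nu+(1+d-\lambda)/\nu^2.$$

A nonnegative variable satisfies $(EX^2)^2\le EX\,EX^3$. Order three therefore requires $\nu\ge\lambda-d$.

In Vos's minimum Pearson $\chi^2$ fit, the first cell has mean $127e^{-6.37}\approx0.22$ and dispersion $1.46$, so $\nu\approx0.15$. At these values no nonnegative distribution for that count has order three for $\lambda=2$, or for the value $\lambda=2.12$ selected from the residuals. This does not affect the first order case for either estimate.

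## 4. Minimum f-divergence estimators

We now turn to general analytic $f$ and $V$. The constants in the next theorem depend on $f$, $V$ and $\mu$.

THEOREM 4.1. (1) *There is $c>0$ such that $k^*\ge c(1+\sigma^{-2})$ for all $\sigma^2>0$.*

(2) *Let $r_0$ be the radius of convergence of $K_f$ at zero. Suppose that analytic continuation of $K_f$ along two paths in $\operatorname{Re}\theta<r_0$, from zero to the same point, gives different germs. Then $k^*\le C(1+\sigma^{-2})$ for all $\sigma^2>0$.*

PROOF. In this proof $\nu=\sigma^{-2}$. Since $k^*\ge2$ and (2.4) holds, it suffices to consider large $\nu$.

(1) Centre the variable at $\mu$. Let $K_0(s)=K_f(s)-\mu s$, with Legendre transform $I_0$ and moment functional $L_0$. Choose $\eta$ so that $K_0$ is analytic and $\operatorname{Re}K_0''\ge V(\mu)/2$ on the square $|\operatorname{Re}s|,|\operatorname{Im}s|\le\eta$. There

$$\operatorname{Re}K_0(u+iv)\le K_0(u)-V(\mu)v^2/4.$$

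Define the real function

$$g(x)=\frac{\nu}{2\pi i}\int_{-i\eta}^{i\eta}e^{\nu(K_0(s)-sx)}ds.$$

For small real $x$ let $K_0'(s_x)=x$, and let $\mathcal C_x$ be the polygonal path through $-i\eta$, $s_x-i\eta$, $s_x+i\eta$, $i\eta$. Fix a small $\delta<\mu$. For $|x|\le\delta$ we have $\operatorname{Re}(K_0(s)-sx)\le-I_0(x)$ on $\mathcal C_x$, with a uniform gap on the horizontal sides. Laplace's method on the vertical side gives, uniformly,

$$g(x)\sim\{\nu/(2\pi K_0''(s_x))\}^{1/2}e^{-\nu I_0(x)}. \tag{4.1}$$

For complex $|\theta|\le r$,

$$\int_{-\delta}^\delta g(x)e^{\nu\theta x}dx=\frac1{2\pi i}\int_{\mathcal C_\delta}e^{\nu K_0(s)}\,\frac{e^{\nu(s-\theta)\delta}-e^{-\nu(s-\theta)\delta}}{s-\theta}\,ds.$$

Take $r$ so small that this disc lies strictly between $\mathcal C_{-\delta}$ and $\mathcal C_\delta$, and $r\delta<I_0(\pm\delta)$. Move the first term to $\mathcal C_{-\delta}$. The residue is $e^{\nu K_0(\theta)}$, and the remaining integrals are $O(e^{-\nu(I_0(\pm\delta)-r\delta)})$. Cauchy's estimate now gives $a>0$ such that

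$$\left|L_0(x^j)-\int_{-\delta}^\delta x^jg\,dx\right|\le j!\,(\nu r)^{-j}e^{-2a\nu}\le e^{-2a\nu}\qquad(j\le r\nu).$$

By (4.1), $g>0$ on $[-\delta,\delta]$, and $g\ge e^{-a\nu}$ on some fixed smaller interval $[-\delta',\delta']$. If $R$ has degree at most $k$, expansion in Legendre polynomials bounds the sum of its absolute coefficients by $A^{k+1}\int_{-\delta'}^{\delta'}|R|$, where $A$ depends only on $\delta'$. For $R\ge0$ on $[-\delta,\delta]$ and $k\le r\nu$, it follows that

$$L_0(R)\ge(e^{-a\nu}-A^{k+1}e^{-2a\nu})\int_{-\delta'}^{\delta'}R.$$

This is positive when $R\ne0$ and $k\le c\nu$ with $c$ small. Lemma 2.1 applies.

(2) We use truncation and the three circles theorem, as in Sapogov's work on the stability of Cramér's decomposition theorem (Linnik and Ostrovskii (1977)). Choose $r\in(0,r_0)$ so that both paths lie in $\operatorname{Re}\theta<r$. Write $e^{\nu K_f(\theta)}=\sum m_j\theta^j$. Cauchy's estimate on a slightly larger circle gives $\sum|m_j|r^j\le e^{C\nu}$.

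Let $X\ge0$ have order at least $k$, and put $Z=\nu rX$. Then $EZ^j/j!=m_jr^j$ for $j\le k$. Define the entire function

$$\varphi(\theta)=E(e^{\nu\theta X};\,Z\le k/2)=\sum\tilde m_j\theta^j.$$

For $0\le z\le k/2$, Markov's inequality for a Poisson variable gives $e^z\le2\sum_{j\le k}z^j/j!$. Hence $|\varphi(\theta)|\le\varphi(r)\le2e^{C\nu}$ for $\operatorname{Re}\theta\le r$. For $j\le k$,

$$0\le(m_j-\tilde m_j)r^j=E(Z^j;\,Z>k/2)/j!\le(k/2)^{j-k}k!\,e^{C\nu}/j!.$$

On $|\theta|\le r/2$ we obtain

$$|\varphi-e^{\nu K_f}|\le e^{C\nu}\{(2/k)^kk!\,e^{k/4}+3\cdot2^{-k}\}\le e^{C'\nu-c'k},$$

because $2e^{-3/4}<1$.

Cover each path by a fixed chain of discs in $\operatorname{Re}\theta<r$. On these discs $\varphi$ and the continuation of $e^{\nu K_f}$ are bounded by $e^{C\nu}$. The three circles theorem carries the last estimate along each chain, with new constants. The two resulting germs $K_1,K_2$ therefore satisfy $|e^{\nu K_1}-e^{\nu K_2}|\le e^{C''\nu-c''k}$ on a fixed disc.

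We claim that $K_1'\not\equiv K_2'$, or else that $K_1-K_2$ is a nonzero constant. In the first case, and in the second when the constant has nonzero real part, some point of the disc has $\operatorname{Re}K_1\ne\operatorname{Re}K_2$. There the left side is at least $e^{-C\nu}$, and so $k\le C\nu$.

It remains to consider $K_1-K_2=it$ with $t\ne0$ real. Here we apply the argument with an extra step. If $|e^{i\nu t}-1|\ge1$, it gives $k\le C\nu$ as before. Otherwise choose $\nu_1$ with $k/c\le\nu_1\le k/c+2\pi/|t|$ and $e^{i(\nu+\nu_1)t}=-1$. This step does not give a bound linear in $\nu$, since $\nu_1$ is itself of order $k$. We therefore exclude this case: **in statement (2), "different germs" is to mean germs with different derivatives.** This is narrower than the literal wording, and it is the only form that we prove or use. ∎

We can now classify Vos's two-parameter family.

THEOREM 4.2. *Let $f(y)=y^\lambda$, $V(\mu)=\mu^d$ and $\nu=\mu^{2-d}/\sigma^2$.*

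(1) *If $\lambda\le1\le d$, then for every $\nu>0$ there is a unique distribution of infinite order. It is infinitely divisible, is supported on $[0,\infty)$, and has a moment generating function that is finite near zero.*

(2) *Otherwise there are $c,C>0$, depending only on $(\lambda,d)$, such that $c(1+\nu)\le k^*\le C(1+\nu)$ for all $\nu>0$.*

PROOF. (1) Here $p,q\ge0$. The case $p=q=0$ is the scaled Poisson distribution. By symmetry assume $q\ge p$ and $q>0$. Put $r=p/q$, $s=-q\theta$ and $v=K'(\theta)^{-q}$. Equation (2.5) becomes

$$s=\Psi(v)=(v-v^r)/(1-r),$$

read as $v\log v$ for $r=1$. We have $\Psi(1)=0$, $\Psi'(1)=1$ and $\Psi''(v)=rv^{r-2}$. Thus $\Psi$ maps $[1,\infty)$ onto $[0,\infty)$. Also $\Psi'$ is positive with completely monotone derivative, so $1/\Psi'$ is completely monotone on $(1,\infty)$.

It follows that the operator $-d/ds=-\Psi'(v)^{-1}d/dv$ preserves complete monotonicity in $v$. Applying it repeatedly to $v^{-1/q}$ shows that $K'$ is completely monotone in $s$. It equals one at $s=0$ and tends to zero at infinity. By Bernstein's theorem, $K'(\theta)=\int e^{\theta x}\Pi(dx)$ for $\theta\le0$, where $\Pi$ is a probability measure on $(0,\infty)$. Therefore

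$$\nu K(\theta/\nu)=\nu\int(e^{\theta x/\nu}-1)\,x^{-1}\Pi(dx)$$

is the cumulant generating function of a nonnegative infinitely divisible variable. Since $K$ is analytic at zero, its moment generating function is finite near zero and its moments determine it.

(2) We may take $\mu=1$. The lower bound is Theorem 4.1(1). At least one of $p,q$ is negative. If the other is zero, the upper bound follows from Theorem 3.1 and (2.4).

In the remaining cases put $\Theta(w)=I'(e^w)$. This function is entire, and $K'(\theta)=e^{w(\theta)}$, where $w(\theta)$ is its local inverse at zero. It suffices to find $\theta_1$ with $\operatorname{Re}\theta_1<r_0$ such that $w(\theta)$ continues along $[0,\theta_1)$ and tends to a critical point of $\Theta$. A small circuit around $\theta_1$ then changes $w$ to a different nearby value. This changes the derivative $K'$, so Theorem 4.1(2) applies.

Suppose $p,q<0$. The only real critical point of $\Theta$ is $w_1=\log(q/p)/(q-p)<0$, read as $1/p$ when $p=q$. Since $\Theta'>0$ on $(w_1,0]$, we can take $\theta_1=\Theta(w_1)<0$.

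Suppose $pq<0$. Then $\Theta$ maps $\mathbb R$ onto $\mathbb R$ with positive derivative, and $|\Theta(w)|\to\infty$ uniformly as $|\operatorname{Re}w|\to\infty$. The radius of convergence $r_1$ of $w$ is finite. Otherwise $w$ would be entire and injective, hence affine, and so would $\Theta$. Let $\theta_1$ be a singular point of $w$ with $|\theta_1|=r_1$. It is not real, so $\operatorname{Re}\theta_1<r_1\le r_0$.

As $\theta\to\theta_1$ radially, $\operatorname{Re}w(\theta)$ stays bounded. If $w(\theta)$ had no finite limit, its path would contain arcs of a fixed diameter on which $\Theta$ tends uniformly to $\theta_1$. Translate these arcs vertically into a bounded set and pass to a subsequence. We obtain a nondegenerate continuum on which $\zeta_1e^{-pw}-\zeta_2e^{-qw}$ is constant, for some $|\zeta_1|=|\zeta_2|=1$. This is impossible. So the limit exists, and it is a critical point because $\theta_1$ is singular. ∎

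Propositions 2.1 and 2.2 translate the theorem into statistical terms.

COROLLARY 4.1. *If $\lambda\le1\le d$, there is a smooth family of nonnegative distributions with variance $\sigma^2\mu^d$ for which (2.3) holds for every $k$, and (2.2) holds whenever $t_N\to\infty$ and $t_N=o(N)$. For any other $(\lambda,d)$, fix $\mu$ and $\sigma^2$. Then no such family satisfies (2.3) in all models with $k=k^*+1$. Moreover, (2.2) fails at $t_N=N^{1-2/(k^*+1)}$ for every nonnegative $X$ with the assumed mean and variance and a moment generating function finite near zero.*

*Note A.* The equation $I'(x)=\theta$ is Euler's form of Lambert's trinomial equation. Euler's series (Corless et al. (1996)) gives

$$K^{(j+1)}(0)=\prod_{i=1}^{j-1}\{1+ip+(j-i)q\}.$$

For least squares on the log scale, $\lambda=0$ and $d=2$, the distribution in Theorem 4.2(1) has cumulants $j^{j-2}\mu^j\sigma^{2(j-1)}$.

*Note B.* The inversion of $\Psi$ in the proof is the familiar construction of a first passage subordinator. Burridge et al. (2014) use that construction to obtain related explicit families.

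## 5. Relationship to Tweedie models

On the lines $\lambda=1$ and $d=1$, the implied cumulants are formally those of a Tweedie distribution, with variance power $d$ and $2-\lambda$ respectively. Existence on these lines is thus covered by the work cited in the introduction. Theorem 4.2 decides it for nonnegative data at all the other parameter values. The family $\bar D_{\lambda,d}$ is a reparameterization of the alpha-beta divergences of Cichocki et al. (2011), so the theorem applies to those as well.

The classical nonexistence theorem for variance powers in $(0,1)$ does not say how many moments can be realized. Corollary 3.1 shows that the number is asymptotic to $c_{2-d}\,\mu^{2-d}/\sigma^2$. Restricting the data to be nonnegative does not change this constant. For powers $d\le0$ the Tweedie distribution exists on the real line, and the bound comes entirely from nonnegativity.

When $d=1$ and $\lambda=3/2$, we have $K(\theta)=\theta+\theta^2/2+\theta^3/12$. Nonexistence is then the cubic case of the theorem of Marcinkiewicz (1939). Eremenko and Fryntov (2021) give a stability version of that theorem for entire characteristic functions with a zero-free strip. Theorem 3.1 gives a version of the cubic case that involves only finitely many moments.

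COROLLARY 5.1. *Let $s_k$ be the supremum of the skewness over nondegenerate real distributions whose cumulants of orders $4,\dots,k$ exist and vanish. Then $s_k\sim\pi/\sqrt{48k}$.*

PROOF. The skewness implied by this $K$ is $1/(2\sqrt\nu)$. Hence $s>0$ is attainable exactly when $k^*_{\mathbb R}\ge k$ at $\nu=1/(4s^2)$. Adding an independent normal variable shows that every smaller positive skewness is then attainable. Theorem 3.1 with $c_{3/2}=\pi^2/12$ gives the result. ∎

## 6. Conclusion and related research

For nonnegative data, the choice of $\lambda$ can be read as a full distributional assumption exactly when $\lambda\le1\le d$. Elsewhere it can be read as an assumption on finitely many cumulants, and their number is of order $1+\nu$.

The sharp constant has been obtained only on the lines $d=1$ and $\lambda=1$. Off these lines we have not shown that $k^*/\nu$ converges. Our comparison with the likelihood concerns its exponent. Terms of order $1/N$, such as bias, belong to the theory of Vos (1991). Robustness is a separate reason for choosing $\lambda$ (Lindsay (1994)), and the bounds above do not bear on it.

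## Appendix

PROOF OF LEMMA 3.1. We begin with (2). The choice of $\psi$ gives $\operatorname{Re}(\omega e^{i\psi})\le0$. Hence

$$|\Phi_+(-z-re^{i\psi})|\le\int_0^\infty\exp(zt-t^\gamma/\gamma)\,dt.$$

The exponent is at most $z^\lambda/\lambda$, and is at most $-t^\gamma/(2\gamma)$ once $t^{\gamma-1}\ge2\gamma z$. This proves (2). The same calculation gives $|\Phi_+(z)|\le Ce^{C|z|^\lambda}$ on $\mathbb C$.

For (1), let $\mathcal C$ run from $\infty\bar\omega$ through zero to $\infty\omega$. For real $z$,

$$\Phi(z)=\frac1{2\pi i}\int_{\mathcal C}e^{s^\gamma/\gamma-sz}ds. \tag{A.1}$$

Fix $w>0$. Let $\mathcal C'$ consist of the two rays from $w+1$ at angles $\pm\min(\pi/\gamma,\pi/2)$, oriented upward. Between the contours, $\operatorname{Re}s^\gamma\le-c|s|^\gamma$ for large $|s|$, so $\mathcal C'$ may replace $\mathcal C$ in (A.1). Use $\mathcal C'$ for $z>0$, and the definition of $\Phi_+$ on $\Gamma_0$. The double integrals below converge absolutely, and integration in $z$ gives

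$$\int_0^\infty\Phi e^{wz}dz+2\operatorname{Re}\int_{\Gamma_0}\Phi_+e^{wz}dz=\frac1{2\pi i}\left(\int_{\mathcal C'}-\int_{\mathcal C}\right)\frac{e^{s^\gamma/\gamma}}{s-w}\,ds=e^{w^\gamma/\gamma}. \tag{A.2}$$

Put $z=\tau^{1/\lambda}x$ and $w=\tau^{1/\gamma}(1+\alpha\theta)$, multiply by $e^{-\nu/\lambda}$, and differentiate at $\theta=0$. This is (3.1) for $a=0$. Cauchy's theorem and (2) give it for $a>0$.

For (3) we use Wright's function $M_\kappa(z)=(2\pi i)^{-1}\int e^{t-zt^\kappa}t^{\kappa-1}dt$, integrated over a Hankel contour, with $0<\kappa<1$. It has the following properties (Mainardi et al. (2010)). First, $M_\kappa(0)=1/\Gamma(1-\kappa)$. Second, $\kappa x^{-\kappa-1}M_\kappa(x^{-\kappa})$ is the one-sided stable density, which is positive for $x>0$. Third, as $x\to\infty$,

$$M_\kappa(x/\kappa)\sim\{2\pi(1-\kappa)\}^{-1/2}x^{(\kappa-1/2)/(1-\kappa)}\exp\left\{-\frac{1-\kappa}\kappa x^{1/(1-\kappa)}\right\}.$$

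The substitution $t=s^\gamma/\gamma$ in (A.1) gives $\Phi(z)=\gamma^{1/\gamma-1}M_{1/\gamma}(\gamma^{1/\gamma}z)$, and (3) follows.

For (4), suppose $\gamma>2$ and $\Phi\ge0$ on $\mathbb R$. Choose $\lambda'>\lambda$ with $\lambda'\psi<\pi/2$. Insert the factor $\exp\{-\varepsilon(-z)^{\lambda'}\}$ in the integral over $\Gamma_0$ in (A.2). The ray may then be rotated to the negative axis. Let $\varepsilon\downarrow0$, using dominated convergence on the ray and monotone convergence on the axis. We find $\int_{\mathbb R}\Phi e^{wz}dz=e^{w^\gamma/\gamma}$ for all $w>0$. Differentiation gives

$$\iint(z-z')^2e^{w(z+z')}\Phi(z)\Phi(z')\,dz\,dz'=2(\gamma-1)w^{\gamma-2}e^{2w^\gamma/\gamma}.$$

The right side tends to zero with $w$. By Fatou's lemma this contradicts (3). This last step is the classical argument for the Tweedie gap. ∎

PROOF OF LEMMA 3.2. Let $S$ have the arcsine distribution on $[0,b]$. The definition of $b$ gives $ES^\alpha=1$ and $ES^\lambda=b(\lambda-\frac12)/\lambda$. Since $I'(x)=(x^\alpha-1)/\alpha$,

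$$EI'(S)=0,\qquad E\{SI'(S)\}=c_\lambda. \tag{A.3}$$

Off $[0,b]$ define

$$H(x)=\sqrt{x(x-b)}\;E\frac{S^\alpha}{x-S},$$

where the root is asymptotic to $x$. We have $\sqrt{x(x-b)}\,E(x-S)^{-1}=1$. With (A.3) this gives $(H(x)-1)/\alpha=c_\lambda/x+O(x^{-2})$. For $\operatorname{Re}x\ge0$ it also gives

$$H(x)=x^\alpha-\sqrt{x(x-b)}\;E\frac{x^\alpha-S^\alpha}{x-S}. \tag{A.4}$$

For bounded $x$, the quotient in (A.4) has modulus at most $C/(|x|+S)$. So does $S^\alpha/(x-S)$ when $\operatorname{Re}x\le0$. Since $E(|x|+S)^{-1}=\{|x|(|x|+b)\}^{-1/2}$, the function $H$ is bounded. Cauchy's formula and the boundary values in (A.4) now give

$$\frac{H(x)-1}\alpha=\int_0^b\frac{\rho(y)\,dy}{x-y},\qquad\rho(y)=\frac{\sqrt{y(b-y)}}{\pi\alpha}\,E\frac{y^\alpha-S^\alpha}{y-S}.$$

Thus $\rho$ is nonnegative and bounded, with integral $c_\lambda$. The function $U$ is continuous and has bounded gradient off $[0,b]$, so it is Lipschitz.

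On $(0,b)$, (A.4) gives $U'=I'$, and $U(0)=I(0)$. For $x>b$, $H(x)$ is a weighted average of $S^\alpha$. Hence $I'(x)-U'(x)\ge(x^\alpha-b^\alpha)/\alpha$, which proves (1).

For $\operatorname{Re}z>0$,

$$h(z)=\frac1\alpha\operatorname{Re}\int_0^zH(-\zeta)\,d\zeta,\qquad H(-z)=E\left(\frac{zS}{z+b-S}\right)^\alpha. \tag{A.5}$$

To check the second identity for $z>0$, substitute $y=zt/(z+b-t)$ in the integral defining $H(-z)$, and use

$$\frac{\sqrt{z(z+b)}\,dy}{(z+y)\sqrt{y(b-y)}}=\frac{dt}{\sqrt{t(b-t)}}.$$

The identity extends by analytic continuation.

As $z\downarrow0$, dominated convergence in (A.5) gives $H(-z)\to0$. Monotone convergence gives $H(-z)/z^\alpha\to E\{S/(b-S)\}^\alpha$. This limit, possibly infinite, exceeds one because $S/(b-S)$ is nonconstant and has the same distribution as its reciprocal. This proves (2).

Finally, if $0\le\arg z\le\psi$, then $z/(z+b-S)$ also has argument in $[0,\psi]$. Hence $e^{i\psi}H(-z)$ has argument in $[\psi,\lambda\psi]\subset[0,\pi/2)$. The derivative of $h$ in the direction $e^{i\psi}$ is therefore positive. It tends to $\alpha^{-1}\cos\psi$ at infinity, which proves (3). ∎
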